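# Which groups survive the semidefinite relaxation of heterogeneous angular synchronization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-synchronization, each edge of a graph reports either an offset from one of $k$ unknown groups of angles, or an outlier. Cucuringu and Tyagi proposed, among other methods, to solve the usual semidefinite program (SDP) for a single group and to read all $k$ groups from the eigenvectors of its solution. We determine this solution in their random model with uniformly distributed angles. Entry by entry, it is asymptotically a convex combination of the groups, with explicit coefficients of water-filling type that are very different from the mixture weights. For two groups on a sparse graph, the weaker group disappears from the solution once the mean degrees of the two subgraphs differ by more than $1+1/p_1$, where $p_1$ is the larger weight. Without outliers, this threshold equals $3$. For three or more groups, we find a second rank transition, caused by overlaps between discarded groups. Finally, we exhibit a regime with equal weights in which the SDP recovers every group and the spectral method recovers none.

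## 1 Introduction

Angular synchronization is the task of estimating $n$ angles from noisy measurements of some of their differences. Singer [11] stored the measurements $\Theta_{ij}$ in a Hermitian matrix $H$, with $H_{ij}=e^{\iota\Theta_{ij}}$ on measured pairs and $0$ on the others, and introduced the relaxation

$$\text{maximize } \operatorname{tr}(H\Upsilon)\quad\text{subject to}\quad \Upsilon_{ii}=1\ \ (i\le n),\qquad \Upsilon\succeq0. \tag{1.1}$$

We call (1.1) *tight* if it has a unique maximizer and this maximizer has rank one.

Cucuringu and Tyagi [3] extended the problem to $k$ groups of angles, where a measurement comes from group $l$ with probability $p_l$. They proved guarantees for the top $k$ eigenvectors of $H$ when the $p_l$ are well separated. They also tried the top $k$ eigenvectors of the solution of (1.1), reported good results, and suggested extending their guarantees to this estimator.

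Program (1.1) contains no reference to $k$, and nothing obliges its solution to involve more than one group. We therefore ask a more basic question: *which groups are present in the solution, and in what proportions?* The answer shows that the suggested extension is false for the exact maximizer, since (1.1) is tight for fixed distinct weights. The SDP retains several groups only when their weights are almost equal.

**Notation.** Products of vectors are entrywise, and a vector is identified with the corresponding diagonal matrix. We write $\operatorname{av}(u)=\frac1n\sum_iu_i$ and $\langle u,v\rangle=\operatorname{av}(\bar uv)$. For a vector or matrix $U$ with rows $U_1,\dots,U_n$, we set $\|U\|^2=\frac1n\sum_i|U_i|^2$ and $\|U\|_\infty=\max_i|U_i|$. The usual spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The off-diagonal part of $A$ is $A^{\rm off}$.

For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability, uniformly over all maximizers of (1.1). "W.h.p." means with probability tending to one.

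**Paper outline.** Section 2 reviews earlier work, and Section 3 gives the model and a summary of the results. Sections 4 and 5 treat two groups and $k$ groups. Section 6 compares the SDP with the spectral method, and Section 7 lists open directions. The lemmas are proved in the appendices.

## 2 The semidefinite relaxation over SO(2)

**One group.** For $H=zz^*+\sigma W$ with Gaussian $W$, tightness was proved for $\sigma\lesssim n^{1/4}$ by Bandeira, Boumal and Singer [1], and for $\sigma\lesssim\sqrt{n/\log n}$ by Zhong and Boumal [15]. Gao and Zhang [5] showed that the SDP is minimax optimal. Zhang [14] bounded its distance from rank one at higher noise. Our Lemma 2 adapts the leave-one-out method of [15] and the Lipschitz fixed-point map of [14]. These works rely on one dominant signal, whereas the transitions below occur when several signals are tied to within much less than the norm of the noise.

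**Several groups.** A neural network method for $k$-synchronization was proposed in [6]. It is classical that a unit modulus constraint can separate mixed signals [13]. In the real case, a few generic sign vectors span a simplicial face of the feasible set [10, 12], a fact used for matrix factorization in [9]. Our question is which point near such a simplex the noise selects. We know of no previous analysis of (1.1) on a mixture.

**No planted signal.** For real orthogonally invariant cost matrices, Esfandiari and Hajiaghayi [4] showed that the solution spreads over the leading eigenvectors by water-filling. For the GOE its rank is of order $n^{2/5}$, as predicted in [7]. Their quadratic penalty is the cost of restoring the unit diagonal. In our setting that cost is zero, because every convex combination of the groups is feasible, and the penalty comes instead from the response to the noise. This mechanism is akin to the selection of non-collinear spin states by disorder, described by Henley [8].

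## 3 Setup, motivation, and main results

Fix $k\ge2$. The angles $\theta_{l,i}$ are i.i.d. uniform on $[0,2\pi)$. Let $z_{l,i}=e^{\iota\theta_{l,i}}$, $Z=[z_1\cdots z_k]$ and $\Gamma=Z^*Z/n$.

We use the measurement model of [3]. Each pair $i<j$ is measured independently with probability $\lambda$. A measurement equals $\theta_{l,i}-\theta_{l,j}$ with probability $p_l$, and is a uniform outlier with probability $1-\sum_lp_l$. Thus $n\lambda p_l$ is asymptotically the mean degree of the subgraph of group $l$.

The parameters $\lambda$ and $p:=p_1\ge\dots\ge p_k>0$ may depend on $n$. **We assume throughout that**

$$n\lambda p^2/\log n\to\infty. \tag{3.1}$$

The diagonal of $H$ does not affect the maximizers, so we take $H_{ii}=\lambda\sum_lp_l$. Then

$$H=\lambda\sum_lp_lz_lz_l^*+R,$$

where $R$ has zero diagonal and, given the angles, independent centered entries above it. Define the *scores* $h_l$ and the constant $\varrho$ by

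$$h_l=n\lambda p_l+\langle z_l,Rz_l\rangle,\qquad \varrho=1+p+\lambda\Big(2p^2-\sum_mp_m^2\Big)\in[1,3].$$

The random part of $h_l$ is $O(\sqrt\lambda)$. The *water-filling weights* are

$$w_l=\frac p\varrho\,(h_l-\tau)_+,\qquad\text{with $\tau$ chosen so that }\sum_lw_l=1. \tag{3.2}$$

**Motivation.** Here is a heuristic for (3.2) on a sparse graph with nearly equal weights. Factor $\sum_l w_lz_lz_l^*$ as $VV^*$, with unit rows $V_i$. The noise pushes row $i$ in the direction $(RV)_i$, and only the component tangent to the sphere can be used to raise the objective. The wasted radial component has variance about $n\lambda(1+p)|w|^2/2$, and the restoring force has stiffness $n\lambda p$. Up to a constant, the objective per vertex is therefore $\sum_lw_lh_l-\frac{1+p}{2p}|w|^2$. Maximizing over the simplex gives (3.2).

### 3.1 Summary of contributions

1. For $k=2$, we determine the solution and the sharp tightness threshold, for all weights and densities satisfying (3.1) (Theorem 1).
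2. For general $k$, we determine the solution (Theorem 2 and Proposition 1). We also give a sharp criterion for its rank to equal the number of surviving groups.
3. For equal weights and $\sqrt{\log n/n}\ll\lambda p^2\ll1$, we prove that the SDP estimator of [3] recovers every angle of every group, while the spectral estimator is inconsistent (Theorem 3).

## 4 Bi-synchronization: the SDP with two groups of angles

### 4.1 Main result

**Theorem 1.** *Let $k=2$, let $y=\frac p{1+p}(h_1-h_2)$, and let $y_0$ be the point of $[-1,1]$ nearest to $y$. Every maximizer of (1.1) satisfies*

$$\max_{i,j}\Big|\Big(\Upsilon-\frac{1+y_0}2z_1z_1^*-\frac{1-y_0}2z_2z_2^*\Big)_{ij}\Big|=o(1).$$

*For each fixed $\gamma>0$, the following holds w.h.p. If $|y|>1+\gamma$, the SDP is tight. If $|y|<1-\gamma$, it has a unique maximizer, of rank two.*

We make three comments.

1. If $\lambda p^2\to0$, the random part of $y$ vanishes, and the threshold for tightness is
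$$n\lambda(p_1-p_2)=1+1/p_1.$$
Without outliers, $p_1\to1/2$ at the threshold, so the critical difference of mean degrees is $3$, however large the degrees are. By comparison, the spectral guarantee of [3] needs a difference of order $\sqrt{n\lambda}$.

2. On dense graphs the outcome stays random. Suppose that $\lambda\to\lambda_0>0$, $p\to p_0>0$ and $n\lambda(p_1-p_2)\to\Delta$. By Lemma 1(d) below,
$$\mathbb P(\text{tight})\to\mathbb P\Big(\big|\Delta+\sqrt{2\lambda_0(1+p_0)}\,\mathcal N\big|>1+1/p_0\Big),\qquad\mathcal N\sim N(0,1).$$
For the complete graph with $p_1=p_2=1/2$, the limit is $\mathbb P(|\mathcal N|>\sqrt3)\approx0.083$.

3. Below the threshold, a large signal-to-noise ratio $n\lambda p^2$ does not make the SDP tight. This contrasts with the case of one group.

### 4.2 Proof of Theorem 1

We state the lemmas for every $k$, since Section 5 needs them too. Put

$$\delta=n^{-1/2},\qquad\epsilon=(n\lambda p^2)^{-1/2},\qquad\kappa=\epsilon\sqrt{\log n},$$

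so that $\delta\le\epsilon\le\kappa\to0$ and $\delta^2/\epsilon^2=\lambda p^2$. With $q_l=p_l/p$, $Q=\operatorname{diag}(q_l)$ and $W=R/(n\lambda p)$, the rescaled data matrix is

$$\hat H=\frac H{n\lambda p}=\frac1nZQZ^*+W.$$

Both (1.1) and its dual are strictly feasible. Hence there is a real diagonal matrix $D$ such that

$$S:=I+D-\hat H\succeq0,\qquad S\Upsilon=0\ \text{ for every maximizer }\Upsilon. \tag{4.1}$$

We begin with the statistics of the noise. A *monomial* of *charge* $a\in\mathbb Z^k$ is the vector $z^a=z_1^{a_1}\cdots z_k^{a_k}$. A *field* is a vector $z^a\,(Wz^b)$, of charge $a+b$, or its complex conjugate, of charge $-a-b$. Let $\xi_l=\operatorname{Re}(\bar z_l\,Wz_l)$, and

$$\Sigma_{lm}=\Big(1+p_l+2\lambda p_l^2-\lambda\sum_ap_a^2\Big)\mathbf 1_{l=m}-3\lambda p_lp_m.$$

**Lemma 1.** *The following hold for fixed monomials and fixed fields $u,u'$.*

*(a) $\|W\|_2=O(\epsilon)$ and $\operatorname{av}(u)=O(\epsilon\delta)$. If $a\ne0$, then $\operatorname{av}(z^a)=O(\delta)$.*

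*(b) If the charges of $u$ and $u'$ do not sum to zero, then $\operatorname{av}(uu')=O(\epsilon^2\delta)$.*

*(c) $\|Wz_l\|^2=\|Wz_1\|^2+O(\epsilon^2\delta)$ and $2\langle\xi_l,\xi_m\rangle=\epsilon^2\Sigma_{lm}+O(\epsilon^2\delta)$.*

*(d) If $l\ne m$ and $q_l,q_m\to1$, then $(\langle z_l,Rz_l\rangle-\langle z_m,Rz_m\rangle)/\sqrt{2\lambda\varrho}$ converges in law to $N(0,1)$.*

*Proof.* See Appendix B.1.

Write a maximizer as $\Upsilon=VV^*$ with $V\in\mathbb C^{n\times n}$, and set

$$C=\tfrac1nQZ^*V,\qquad B=CC^*\in\mathbb C^{k\times k},\qquad x_l=B_{ll}.$$

The next lemma places $\Upsilon$ near the simplex spanned by the groups.

**Lemma 2.**

*(a) $\operatorname{tr}B-1$, $\sum_l(1-q_l)x_l$ and $\operatorname{av}(D)$ are $O(\epsilon^2)$.*

*(b) $\|B^{\rm off}\|_F$, $\|V-ZC\|$ and $\|D\|$ are $O(\epsilon)$.*

*(c) $\|WV\|_\infty$, $\|D\|_\infty$ and $\max_{i,j}|(\Upsilon-\sum_lx_lz_lz_l^*)_{ij}|$ are $O(\kappa)$.*

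*Proof.* See Appendix B.2.

To find $x$, we compress (4.1) to dimension $k$. Let

$$T=(I+D-W)^{-1},\qquad M=Q^{-1}-\tfrac1nZ^*TZ.$$

**Lemma 3.** *W.h.p., $M\succeq0$, $MB=0$ and $\operatorname{rank}\Upsilon=\operatorname{rank}B$. Both $B^{\rm off}$ and $M^{\rm off}$ are $O(\delta+\kappa\epsilon^2)$. Moreover, for some $t=O(1)$ not depending on $l$,*

$$M_{lm}=\tfrac12B_{lm}-\Gamma_{lm}+O(\kappa\epsilon^2+\epsilon\delta)\qquad(l\ne m), \tag{4.2}$$

$$M_{ll}=q_l^{-1}-1-\langle z_l,Wz_l\rangle+\epsilon^2(\varrho x_l-t)+O\big(\epsilon^2(\kappa+1-q_l)\big). \tag{4.3}$$

*Proof.* See Appendix B.3.

This system has the water-filling solution under any one of the conditions

$$\text{(i) }\lambda p^2\to0,\qquad\text{(ii) }p_k/p_1\to1,\qquad\text{(iii) }n\lambda p\,(p_1-p_2)\to\infty. \tag{4.4}$$

**Lemma 4.** *If one of the conditions (4.4) holds, then $x=w+o(1)$, and*

$$M_{ll}=(1+o(1))\frac{\tau-h_l}{n\lambda p_l}+o(\epsilon^2)\qquad\text{whenever }h_l\le\tau.$$

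*If all the $p_l$ are equal and $\lambda p^2\to0$, then $x=w+O(\kappa)$.*

*Proof.* See Appendix B.4.

We also note that **if all maximizers have the same rank, then there is only one**. Indeed, two distinct maximizers would have the same range as their midpoint. The line through them consists of maximizers until it leaves the positive semidefinite cone, which it must do because their difference is traceless. At that point the rank drops.

Now let $k=2$. Passing to subsequences, we may assume that either $q_2\to1$ or $1-q_2$ is bounded away from zero. In the first case, (ii) holds and $\varrho=1+p+o(1)$. In the second, (iii) holds and $y\to\infty$. In both cases $w_1=(1+y_0)/2+o(1)$, so Lemmas 2(c) and 4 give the entrywise statement.

If $|y|<1-\gamma$, then $B=\operatorname{diag}(w)+o(1)$ has rank two. If $|y|>1+\gamma$, the group $l$ with the lower score has $p(\tau-h_l)=p|h_1-h_2|-\varrho\ge\gamma/2$. Lemma 4 then gives $M_{ll}>0$, and $MB=0$ forces $\operatorname{rank}B=1$. ∎

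## 5 $k$-synchronization: the SDP with $k$ groups of angles

### 5.1 Main result

Let $A=\{l:h_l>\tau\}$ be the set of surviving groups, and let $J$ be its complement. When no score equals $\tau$, define

$$L=\operatorname{diag}\Big(\frac{\tau-h_l}{n\lambda p_l}\Big)_{l\in J},\qquad\Xi=L^{-1/2}\,\Gamma_{JJ}^{\rm off}\,L^{-1/2}.$$

Let $\mu$ be the largest eigenvalue of $\Xi$, with $\mu=0$ if $|J|\le1$.

**Theorem 2.** *Suppose that one of the conditions (4.4) holds.*

*(a) W.h.p. every maximizer of (1.1) has rank at most $k$, and*
$$\max_{i,j}\Big|\Upsilon_{ij}-\sum_lw_le^{\iota(\theta_{l,i}-\theta_{l,j})}\Big|=o(1).$$

*(b) Fix $\gamma>0$. W.h.p., the following holds whenever $\min_lp|h_l-\tau|\ge\gamma$. If $\mu<1-\gamma$, the maximizer is unique and has rank $|A|$. If $\mu>1+\gamma$, every maximizer has rank greater than $|A|$.*

Three special cases illustrate the theorem.

1. *Fixed weights with $p_1>p_2$.* Here $A=\{1\}$ w.h.p. and $\mu=o(1)$. The SDP is tight, and its solution is $z_1z_1^*+o(1)$ entrywise.

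2. *Equal weights with $\lambda p^2\to0$.* Here $w_l=1/k+o(1)$, and the rank is exactly $k$ w.h.p.

3. *A second transition.* Let $k=3$, $p_2=p(1-a/\sqrt n)$ and $p_3=p(1-b/\sqrt n)$, with $0<a\le b$ fixed and $\sqrt n\,\lambda p^2\to\infty$. Then $A=\{1\}$ w.h.p., and $\mu^2=(1+o(1))\,n|\Gamma_{23}|^2/(ab)$. Since $n|\Gamma_{23}|^2$ is asymptotically exponential with mean one,
$$\mathbb P(\text{tight})\to1-e^{-ab}.$$
Thus two discarded groups can jointly raise the rank, although each has vanishing weight. On the complete graph with $p$ of constant order, the gap needed for tightness is of order $1/n$ against one competitor, and of order $1/\sqrt n$ against two equal competitors.

Up to subsequences, conditions (4.4) omit only one situation: a dense graph on which some groups are nearly tied at the top and another is much weaker. The weights then acquire a correction.

**Proposition 1.** *Instead of (4.4), assume only that each $q_l$ converges. Call $m$ weak if $\lim q_m<1$, and put $r_m=q_m^{-1}-1$. Then Theorem 2(a) holds with $w$ the maximizer, over the probability simplex, of*

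$$\sum_l\Big(ph_lw_l-\frac\varrho2w_l^2\Big)+n\lambda p^2\sum_{l\text{ not weak}}\ \sum_{m\text{ weak}}|\Gamma_{lm}|^2\frac{2w_l}{w_l+2r_m}.$$

*Proof.* See Appendix C.

### 5.2 Proof of Theorem 2

Part (a) follows from Lemmas 2(c), 3 and 4.

In part (b), we have $w_l\ge\gamma/3$ on $A$ and $L_{ll}\ge\gamma\epsilon^2$ on $J$. Hence $B_{AA}=\operatorname{diag}(w_l)_{l\in A}+o(1)$ has a bounded inverse, which settles the case $J=\emptyset$. Otherwise, consider the Schur complement

$$B'=B_{JJ}-B_{JA}B_{AA}^{-1}B_{AJ}\succeq0,\qquad\operatorname{rank}B=|A|+\operatorname{rank}B'.$$

Since $B\succeq0\oplus B'$, $M\succeq0$ and $\operatorname{tr}(MB)=0$, we have $\operatorname{tr}(M_{JJ}B')=0$. With $L'=M_{JJ}-\frac12(B')^{\rm off}$, this reads

$$\operatorname{tr}(L'B')+\tfrac12\|(B')^{\rm off}\|_F^2=0. \tag{5.1}$$

Next we estimate $L'$. Lemma 4 gives $L'_{ll}=(1+o(1))L_{ll}$. Also, $B'-B_{JJ}=O(\|B^{\rm off}\|_F^2)=O(\kappa\epsilon^2+\epsilon\delta)$, so (4.2) gives

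$$L'_{lm}=-\Gamma_{lm}+O(\kappa\epsilon^2+\epsilon\delta)\qquad(l\ne m).$$

Here $\kappa\epsilon^2=o(\sqrt{L_{ll}L_{mm}})$. Moreover $\epsilon\delta=o(|\Gamma_{lm}|)$, because $\Gamma_{lm}/\delta$ is asymptotically a standard complex Gaussian. As $\Xi$ is traceless, $\|\Xi\|_2\le k\mu$. Therefore

$$L^{-1/2}L'L^{-1/2}=I-\Xi+o(1+\mu).$$

If $\mu<1-\gamma$, then $L'\succ0$, and (5.1) forces $B'=0$. All maximizers then have rank $|A|$, so there is only one.

If $\mu>1+\gamma$, then $L'$ has a negative eigenvalue. This excludes $B'=0$, which would give $L'=M_{JJ}\succeq0$. ∎

## 6 Comparison with the spectral method

For fixed distinct weights, the spectral method recovers every group [3], while the SDP solution has a single nonzero eigenvalue. For equal weights, the comparison is reversed. We normalize eigenvectors by $\|v\|=1$.

**Theorem 3.** *Let $p_1=\dots=p_k=p$ and $\sqrt{\log n/n}\ll\lambda p^2\ll1$.*

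*(a) After reordering and a choice of phases, the top $k$ eigenvectors of $\Upsilon$ satisfy*
$$\max_l\|v_l-z_l\|_\infty=O\Big(\frac{\sqrt{\log n/n}}{\lambda p^2}\Big)=o(1).$$

*(b) Let $v$ be one of the top $k$ eigenvectors of $H$, and let $\hat z_i=v_i/|v_i|$. For every sequence $\gamma_n\to0$, w.h.p. $\max_l|\langle z_l,\hat z\rangle|<1-\gamma_n$.*

*Proof.* (a) W.h.p. all groups survive, so $w_l-w_m=p(h_l-h_m)/\varrho$. By Lemma 1(d), $1/|w_l-w_m|=O(1/(p\sqrt\lambda))$ for $l\ne m$.

Put $\tilde Z=Z\Gamma^{-1/2}$. By Lemmas 2(c) and 4, the matrix $\Upsilon/n$ is within $O(\kappa)$ of $\tilde Z\operatorname{diag}(w)\tilde Z^*/n$ in spectral norm. The Davis–Kahan theorem gives $\|v_l-z_l\|=O(\kappa/(p\sqrt\lambda))$, which is the stated rate. The eigenvalue equation and the entrywise bound on $\Upsilon$ give, uniformly in $i$,

$$(w_l+O(\kappa))\,v_{l,i}=\sum_mw_m\langle z_m,v_l\rangle z_{m,i}+O(\kappa).$$

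Hence the same rate holds entrywise.

(b) Let $\hat Hv=\sigma v$ and $f=Z^*v/n$. By Weyl's inequality, $\sigma=1+O(\epsilon)$. Thus $v=(\sigma-W)^{-1}Zf$, which gives $\|v-Zf\|=O(\epsilon)$ and $|f|=1+o(1)$. Multiplying by $Z^*/n$ and expanding the inverse, we get

$$\Gamma^{\rm off}f=(\sigma-1)f+O(\epsilon^2). \tag{6.1}$$

In this regime $\epsilon^2=o(\delta)$, so $\sigma-1=O(\delta)$.

Suppose that $|\langle z_l,\hat z\rangle|\ge1-\gamma_n$, and choose the phase of $v$ so that $\|\hat z-z_l\|=o(1)$. Since $\bar{\hat z}v$ is real, $\operatorname{av}|\operatorname{Im}(\bar z_l\,Zf)|=o(1)$. Averaging $\operatorname{Im}(\bar z_l\,Zf)$ against $z_l\bar z_m$ yields $f_m=o(1)$ for every $m\ne l$. Row $m$ of (6.1) then gives $\Gamma_{ml}=o(\delta)$. This has vanishing probability, because $\Gamma_{ml}/\delta$ is asymptotically Gaussian. ∎

**Remark.** The fixed-gap experiments of [3] have $n\lambda(p_1-p_2)\in\{5,10,20\}$, which is the scale of the threshold in Theorem 1.

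An approximate solution may also retain groups that the maximizer has lost. A point of the central path is a multiple of the inverse of its dual slack, and that slack converges to $S=I-ZQZ^*/n+O(\kappa)$. For fixed distinct weights, the bottom $k$ eigenvectors of $S$ are close to the groups. Near the end of the path, groups $2,\dots,k$ therefore appear as eigenvectors whose eigenvalues tend to zero. We have not analyzed the Burer–Monteiro solver used in [3].

## 7 Conclusion and future directions

On a mixture, the SDP gives non-vanishing weight only to groups whose mean degree is within $O(1/p)$ of the largest. Several questions remain open.

**Weaker signals and more groups.** Our proofs need (3.1) and fixed $k$. We expect the weights to remain valid in mean square when $n\lambda p^2\to\infty$ slowly.

**The excess rank.** When $\mu>1$, we show only that the rank lies between $|A|+1$ and $k$.

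**Correlated groups.** Different conformations of a molecule are far from independent. It would be useful to know which of them the SDP retains.

## References

[1] A. S. Bandeira, N. Boumal, A. Singer, *Tightness of the maximum likelihood semidefinite relaxation for angular synchronization*, Math. Program. 163 (2017).

[2] A. S. Bandeira, R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. 44 (2016).

[3] M. Cucuringu, H. Tyagi, *An extension of the angular synchronization problem to the heterogeneous setting*, arXiv:2012.14932.

[4] H. Esfandiari, M. Hajiaghayi, *Optimal rank and stability of random semidefinite programs*, arXiv:2612.48601.

[5] C. Gao, A. Y. Zhang, *SDP achieves exact minimax optimality in phase synchronization*, arXiv:2101.02347.

[6] Y. He, G. Reinert, D. Wipf, M. Cucuringu, *Robust angular synchronization via directed graph neural networks*, arXiv:2310.05842.

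[7] M. B. Hastings, *Ground state and spin glass phase of the large-N infinite range spin glass via supersymmetry*, J. Stat. Phys. 99 (2000).

[8] C. L. Henley, *Ordering due to disorder in a frustrated vector antiferromagnet*, Phys. Rev. Lett. 62 (1989).

[9] R. Kueng, J. A. Tropp, *Binary component decomposition, Part I: the positive-semidefinite case*, SIAM J. Math. Data Sci. 3 (2021).

[10] M. Laurent, S. Poljak, *On the facial structure of the set of correlation matrices*, SIAM J. Matrix Anal. Appl. 17 (1996).

[11] A. Singer, *Angular synchronization by eigenvectors and semidefinite programming*, Appl. Comput. Harmon. Anal. 30 (2011).

[12] J. A. Tropp, *Simplicial faces of the set of correlation matrices*, arXiv:1801.00749.

[13] A.-J. van der Veen, A. Paulraj, *An analytical constant modulus algorithm*, IEEE Trans. Signal Process. 44 (1996).

[14] A. Y. Zhang, *Tightness of SDP and Burer–Monteiro factorization for phase synchronization in high-noise regime*, arXiv:2510.01522.

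[15] Y. Zhong, N. Boumal, *Near-optimal bounds for phase synchronization*, SIAM J. Optim. 28 (2018).

## Appendix A. A concentration inequality

We use the following form of [2, Corollary 3.12 and Remark 3.13]. Let $X$ be a real symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose that $|X_{ij}|\le\sigma_*$ and $\sum_j\mathbb EX_{ij}^2\le\sigma^2$ for all $i,j$. Then, for a universal $c>0$ and all $s\ge0$,

$$\mathbb P(\|X\|_2\ge5\sigma+s)\le n\,e^{-cs^2/\sigma_*^2}. \tag{A.1}$$

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 1

Given the angles, the entries $W_{ij}$, $i<j$, are independent and centered, with

$$|W_{ij}|\le2\epsilon^2,\qquad\mathbb E\big[|W_{ij}|^2\mid\theta\big]\le\epsilon^2/n. \tag{B.1}$$

**(a)** Apply (A.1) with $s=\epsilon$ to $\operatorname{Re}W$ and to the symmetric dilation of the upper triangle of $\operatorname{Im}W$. Since $\epsilon^{-2}\gg\log n$, this gives $\|W\|_2=O(\epsilon)$. The other bounds follow from $\mathbb E|\operatorname{av}(u)|^2\le2\epsilon^2/n$ and $\mathbb E|\operatorname{av}(z^a)|^2=1/n$.

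**(b)** We first show that any two fields satisfy

$$\operatorname{av}(uu')=\mathbb E\operatorname{av}(uu')+O(\epsilon^2\delta). \tag{B.2}$$

Up to conjugations and unimodular factors depending on the angles, $\operatorname{av}(uu')$ is $\frac1n\sum_{i,j,j'}W_{ij}W_{ij'}$.

The terms with $j\ne j'$ are conditionally centered, and two of them are uncorrelated unless they use the same two edges. They contribute variance $O(\epsilon^4/n)$.

The terms with $j=j'$ have total conditional variance $O(\epsilon^6/n)$. Their conditional mean is $\epsilon^2$ times a U-statistic of the vectors $(\theta_{l,i})_l$ with bounded kernel, so it has variance $O(\epsilon^4/n)$. This proves (B.2).

For $\phi\in\mathbb R^k$, the shift $\theta_{l,i}\mapsto\theta_{l,i}+\phi_l$, with $W$ unchanged, preserves the joint law of $(\theta,W)$. It multiplies $\operatorname{av}(uu')$ by $e^{\iota a\cdot\phi}$, where $a$ is the total charge. Hence the mean vanishes when $a\ne0$.

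**(c)** The mean $\mathbb E\|Wz_l\|^2=\frac1n\sum_{i,j}\mathbb E|W_{ij}|^2$ does not depend on $l$, so (B.2) gives the first claim.

For the second, fix $i\ne j$. Put $\phi_l=\theta_{l,i}-\theta_{l,j}$ and $Y_l=\operatorname{Re}(e^{-\iota\phi_l}H_{ij})$. The $\phi_l$ are i.i.d. uniform, so

$$\mathbb EY_lY_m=\tfrac\lambda2(1+p_l)\mathbf 1_{l=m}.$$

The conditional mean $\tilde Y_l=\mathbb E[Y_l\mid\theta]=\lambda\sum_ap_a\cos(\phi_a-\phi_l)$ satisfies

$$\mathbb E\tilde Y_l^2=\frac{\lambda^2}2\Big(p_l^2+\sum_ap_a^2\Big),\qquad\mathbb E\tilde Y_l\tilde Y_m=\frac32\lambda^2p_lp_m\quad(l\ne m).$$

Thus $\mathbb E(Y_l-\tilde Y_l)(Y_m-\tilde Y_m)=\lambda\Sigma_{lm}/2$. Now $\xi_{l,i}$ is the sum over $j$ of $(Y_l-\tilde Y_l)/(n\lambda p)$. Therefore $2\mathbb E\langle\xi_l,\xi_m\rangle=(1-1/n)\epsilon^2\Sigma_{lm}$, and (B.2) applies.

**(d)** The numerator is the sum over $i<j$ of $\frac2n(Y_l-\tilde Y_l-Y_m+\tilde Y_m)$. These terms are conditionally independent, centered, and bounded by $8/n=o(\sqrt\lambda)$. The conditional variance of the sum is $\lambda$ times a bounded U-statistic with mean $\Sigma_{ll}+\Sigma_{mm}-2\Sigma_{lm}+o(1)=2\varrho+o(1)$. Lindeberg's theorem, applied conditionally, completes the proof. ∎

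### B.2 Proof of Lemma 2

**1. Mean square bounds.** Let $F=Z^*V/n$, $N=FF^*$ and $U=V-ZF$. The rows of $F$ have length at most one, so $\|U\|_\infty\le k+1$.

For $l\ne m$, average the identity $|V_i|^2=1$ against $\bar z_lz_m$. Lemma 1(a) gives $N_{lm}=O(\delta+\|U\|)$. Consequently,

$$\|U\|^2=1-\operatorname{tr}N+\operatorname{tr}(\Gamma^{\rm off}N)=1-\operatorname{tr}N+O(\delta^2+\delta\|U\|).$$

Lemma 1(a) also gives $\frac1n\operatorname{tr}(V^*WV)=O(\epsilon\delta+\epsilon\|U\|)$. The signal part of the objective is $\operatorname{tr}(QN)$, so

$$1+\operatorname{av}(D)=\tfrac1n\operatorname{tr}(\hat H\Upsilon)=1-\|U\|^2-\sum_l(1-q_l)N_{ll}+O(\epsilon^2+\epsilon\|U\|).$$

The feasible point $z_1z_1^*$ shows that this value is at least $1-O(\epsilon^2)$. It follows that $\|U\|=O(\epsilon)$, and that $\sum_l(1-q_l)N_{ll}$, $\operatorname{av}(D)$ and $\operatorname{tr}N-1$ are $O(\epsilon^2)$.

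Since $B=QNQ$ and $\|F-C\|_F^2=\sum_l(1-q_l)^2N_{ll}$, we obtain (a) and the first two bounds of (b). In particular, $|Z_iC|^2=Z_iBZ_i^*=1+O(\epsilon)$, uniformly in $i$.

By (4.1), we have $1+D_i\ge\hat H_{ii}>0$ and

$$(1+D_i)V_i=Z_iC+(WV)_i. \tag{B.3}$$

Hence $|D_i|\le O(\epsilon)+|(WV)_i|$, which completes (b).

**2. An auxiliary fixed point.** We work on the event $\|W\|_2\le1/8$. The map $\pi(y)=y/\max(|y|,1/2)$ is 2-Lipschitz, and we apply it to matrices row by row. For $K\in\mathbb C^{k\times k}$, let $Y(K)\in\mathbb C^{n\times k}$ be the fixed point of the contraction $Y\mapsto\pi(ZK+WY)$. We claim that

$$\sup_{\|K\|_F\le2}\|WY(K)\|_\infty=O(\kappa). \tag{B.4}$$

Fix $K$ and $i$. Let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Let $Y^{(i)}$ be the corresponding fixed point, or zero if $\|W^{(i)}\|_2>1/8$.

Given the angles, $Y^{(i)}$ is independent of row $i$ of $W$, and its rows have length at most one. By (B.1) and Bernstein's inequality, for each $r$ there is a constant $c_r$ such that $|(WY^{(i)})_i|\le c_r\kappa$ with probability at least $1-n^{-r}$.

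The contraction property gives

$$\|Y-Y^{(i)}\|_F\le3\|(W-W^{(i)})Y^{(i)}\|_F\le3\big(|(WY^{(i)})_i|+\|W\|_2\big).$$

Hence $|(WY)_i|\le2c_r\kappa+3\|W\|_2^2$. Take a union bound over $i$ and over a $1/n$-net of matrices $K$, which has polynomial size. Since $\|Y(K)-Y(K')\|_F\le3\sqrt{nk}\,\|K-K'\|_F$, this proves (B.4).

**3. Identification with the maximizer.** Write $C=B^{1/2}P$ with $PP^*=I_k$, and set $V'=Y(B^{1/2})P$. Then $V'=\pi(ZC+WV')$ and $\|WV'\|_\infty=O(\kappa)$. The rows of $ZC+WV'$ have length $1+O(\kappa)$, so $V'$ is obtained by normalizing them. By (B.3), $V$ is obtained by normalizing the rows of $ZC+WV$.

For nonzero vectors, $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y'|$. Thus $\|V-V'\|\le4\|W\|_2\|V-V'\|$, and so $V=V'$.

Therefore $\|WV\|_\infty=O(\kappa)$. By (B.3), both $\|D\|_\infty$ and $\|V-ZC\|_\infty$ are $O(\kappa)$. Together with $B^{\rm off}=O(\epsilon)$, this proves (c). ∎

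### B.3 Proof of Lemma 3

Put $E=D-W$ and $b=\|B^{\rm off}\|_F$. By Lemmas 1 and 2,

$$\|E\|_2=O(\kappa),\qquad\|Ef\|=O(\epsilon)\ \text{ for every monomial }f. \tag{B.5}$$

**1. Compression.** By (B.5), $T\succ0$ w.h.p. The condition $S=T^{-1}-ZQZ^*/n\succeq0$ says that $\|T^{1/2}ZQ^{1/2}\|_2^2\le n$, which is equivalent to $M\succeq0$.

Equation (B.3) reads $V=TZC$. Multiplying by $Z^*/n$ gives $MC=0$, and so $MB=0$. Since $TZ$ has full column rank, $\operatorname{rank}\Upsilon=\operatorname{rank}B$.

**2. The dual variable.** Taking squared lengths in (B.3) gives

$$2D_i=Z_iBZ_i^*-1+2\operatorname{Re}\big[(WV)_iC^*Z_i^*\big]+|(WV)_i|^2-D_i^2.$$

In the norm $\|\cdot\|$, the last two terms are $O(\kappa\epsilon)$, and $WV=WZC+O(\epsilon^2)$. Lemma 2 therefore gives, in the same norm,

$$D=\sum_ax_a\xi_a+\frac12\sum_{a\ne c}B_{ac}z_a\bar z_c+O(\kappa\epsilon). \tag{B.6}$$

For a monomial $f$, it follows that $Ef$ is within $O(\kappa\epsilon+b)$ of a bounded linear combination of fixed fields, each having the charge of $f$. By Lemma 1(b), any monomials $f,g,\chi$ for which $\bar f\chi g$ has nonzero charge satisfy

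$$\langle Ef,\chi Eg\rangle=O(\zeta),\qquad\zeta:=\kappa\epsilon^2+\epsilon\delta+\epsilon b. \tag{B.7}$$

Below we expand $T=I-E+E^2-E^3T$. By (B.5), every resulting term with three or more factors $E$ is $O(\kappa\epsilon^2)$, because the two outer factors can be made to act on monomials.

**3. Off-diagonal entries.** Let $l\ne m$ and $\chi=\bar z_lz_m$. Lemma 1(a) and (B.7) give

$$-M_{lm}=\langle z_l,Tz_m\rangle=\Gamma_{lm}-\operatorname{av}(\chi D)+O(\zeta). \tag{B.8}$$

To find $\operatorname{av}(\chi D)$, we average the constraint $|(TZC)_i|^2=1$ against $\chi$:

$$\Gamma_{lm}=\sum_{a,c}B_{ac}\langle Tz_c,\chi Tz_a\rangle.$$

For $a\ne c$, the inner product is $\mathbf 1_{(a,c)=(l,m)}+O(\epsilon)$. For $a=c$, it is $\Gamma_{lm}-2\operatorname{av}(\chi D)+O(\zeta)$. Indeed, its second-order terms are

$$\langle Ez_a,\chi Ez_a\rangle,\qquad\langle Ez_a,E(\chi z_a)\rangle,\qquad\langle E(\bar\chi z_a),Ez_a\rangle,$$

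and (B.7) applies to each. As $\operatorname{tr}B=1+O(\epsilon^2)$, we obtain $\operatorname{av}(\chi D)=\frac12B_{lm}+O(\zeta)$. Then (B.8) becomes $M_{lm}=\frac12B_{lm}-\Gamma_{lm}+O(\zeta)$.

The diagonals of $M$ and $B$ are nonnegative, so

$$0=\operatorname{tr}(MB)\ge\tfrac12b^2-O(\delta+\zeta)\,b.$$

Hence $b=O(\delta+\kappa\epsilon^2)$. This proves (4.2) and the bounds on $B^{\rm off}$ and $M^{\rm off}$.

**4. Diagonal entries.** The same expansion gives

$$\langle z_l,Tz_l\rangle=1-\operatorname{av}(D)+\langle z_l,Wz_l\rangle+\|D\|^2-2\langle D,\xi_l\rangle+\|Wz_l\|^2+O(\kappa\epsilon^2).$$

The vector $z_a\bar z_c\xi_l$ is the mean of two fields, so its average is $O(\epsilon\delta)$. Thus (B.6) and Lemma 1(c) give $2\langle D,\xi_l\rangle=\epsilon^2(\Sigma x)_l+O(\kappa\epsilon^2)$. By Lemma 2(a),

$$(\Sigma x)_l=\varrho x_l-3\lambda p^2+O(\epsilon^2+1-q_l).$$

This proves (4.3), with

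$$t=3\lambda p^2+\epsilon^{-2}\big(\|D\|^2+\|Wz_1\|^2-\operatorname{av}(D)\big)=O(1).\qquad∎$$

### B.4 Proof of Lemma 4

Set

$$s_l=p(n\lambda p-h_l)=\epsilon^{-2}\big(1-q_l-\langle z_l,Wz_l\rangle\big),\qquad t^*=p(n\lambda p-\tau).$$

Then $\varrho w_l=(t^*-s_l)_+$ and $(\tau-h_l)/(n\lambda p_l)=\epsilon^2(s_l-t^*)/q_l$. Since $s_l=\epsilon^{-2}(1-q_l)+O(\delta/\epsilon)$, both $\min_ls_l$ and $t^*$ are $O(1)$.

Passing to subsequences, we may assume that each group is either *near*, meaning that $\epsilon^{-2}(1-q_l)$ is bounded, or *far*, meaning that it tends to infinity.

**1. Far groups.** Here $w_l=0$ w.h.p., and $x_l=o(1)$ by Lemma 2(a). Both $M_{ll}$ and $\epsilon^2(s_l-t^*)/q_l$ equal $(1+o(1))(q_l^{-1}-1)$. Under (iii), all groups but the first are far, and the lemma follows from $\operatorname{tr}B=1+o(1)$.

**2. Near groups.** For these, (4.3) becomes

$$\epsilon^{-2}M_{ll}=s_l+\varrho x_l-t+O(\kappa). \tag{B.9}$$

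We claim that, under (i) or (ii),

$$\min(x_l,\ \epsilon^{-2}M_{ll})=o(1). \tag{B.10}$$

Under (i), both $M^{\rm off}$ and $B^{\rm off}$ are $o(\epsilon)$. Then $(MB)_{ll}=0$ gives $M_{ll}x_l=o(\epsilon^2)$.

Under (ii), write column $l$ of $B$ as $x_le_l+v$, where $|v|=O(\epsilon)$. This column lies in the kernel of $M$, so

$$x_l^2M_{ll}=v^*Mv\le\operatorname{tr}(M)\,|v|^2. \tag{B.11}$$

By (4.3), $\operatorname{tr}M=o(1)$, and (B.10) follows again.

Together, (B.9) and (B.10) give

$$\varrho x_l=(t-s_l)_++o(1),\qquad\epsilon^{-2}M_{ll}=(s_l-t)_++o(1).$$

Summing over the near groups yields $\sum_l(t-s_l)_+=\varrho+o(1)$. The left side has slope at least one in $t$ wherever it is positive, and equals $\varrho$ at $t^*$. Hence $t=t^*+o(1)$, which proves the first two assertions.

**3. Equal weights.** If all weights are equal and $\lambda p^2\to0$, then $x_l=1/k+o(1)$ and $\operatorname{tr}M=O(\epsilon^2)$. So (B.11) gives $M_{ll}=O(\epsilon^4)$, and (B.9) gives $\varrho x_l=t-s_l+O(\kappa)$. Summing over $l$ yields $t=t^*+O(\kappa)$, and therefore $x=w+O(\kappa)$. ∎

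## Appendix C. Proof of Proposition 1

We keep the terminology of Appendix B.4. Far groups again have $x_l=o(1)$ and, w.h.p., $w_l=0$.

Let $l$ be near and $m$ weak. By (4.3), $M_{mm}=r_m+O(\epsilon^2)$, and $r_m$ is bounded away from zero. Entry $(m,l)$ of $MB=0$ gives $r_mB_{ml}+M_{ml}x_l=O(\epsilon^2)$. Combining this with (4.2),

$$M_{ml}=-\frac{2r_m\Gamma_{ml}}{x_l+2r_m}+O(\epsilon^2).$$

Let $M^\circ\succeq0$ be the Schur complement obtained by eliminating the weak block of $M$. By (B.9),

$$\epsilon^{-2}M^\circ_{ll}=\varphi_l(x_l)-t+o(1),\qquad\varphi_l(u)=s_l+\varrho u-\epsilon^{-2}\sum_{m\text{ weak}}\frac{4r_m|\Gamma_{lm}|^2}{(u+2r_m)^2}.$$

Since $MB=0$, the matrix $M^\circ$ annihilates the principal block of $B$ indexed by the groups that are not weak. Also, $\operatorname{tr}M^\circ=o(1)$. The argument of (B.11) therefore gives $\min(x_l,\varphi_l(x_l)-t)=o(1)$.

On $[0,\infty)$, the function $u\mapsto\min(u,\varphi_l(u)-t)$ starts at a nonpositive value and has slope at least one. It has a unique zero $\psi_l(t)$, which is nondecreasing in $t$, and $x_l=\psi_l(t)+o(1)$.

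The optimality conditions for the concave objective in the proposition say that $w_l=\psi_l(t')$ for a common $t'$. By monotonicity, with sums taken over the near groups,

$$\sum_l|\psi_l(t)-w_l|=\Big|\sum_l\psi_l(t)-1\Big|=o(1).$$

Thus $x=w+o(1)$, and Lemmas 2(c) and 3 complete the proof. ∎
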